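\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Max-$k$-Cut with Random Node Features:\\ the Threshold for 3-Partition and SDP Exactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Max-$k$-Cut on $3k$ vertices whose features are independent uniform integers in $\{1,\dots,M\}$, conditioned on their total being divisible by $k$. We first show that the Frieze--Jerrum relaxation is then, with high probability, exact precisely when the features can be perfectly balanced. We then prove that the threshold for perfect balance is $M=\Theta(k^2/\log k)$. This determines, up to a constant factor, the solvability threshold of random 3-Partition. The proof counts partitions with signed weights, chosen so that the fluctuations of the ordinary count cancel.
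\end{abstract}

\section{Introduction}

In the node-feature model of \emph{Max-$k$-Cut}, vertex $i\in[n]$ carries a feature $f_i$, and the edge $ij$ has weight $f_i^\top f_j$. Extending work of Laurent and Poljak \cite{LP}, Bhardwaj, Gogoi and Narayanan \cite{BGN} proved that the Frieze--Jerrum relaxation \cite{FJ} is exact under \emph{perfect feature balance}, that is, when $[n]$ splits into $k$ parts with equal feature sums. They asked how far such conditions describe exactness, and what balancing results for random features would give. Recognizing exactness is NP-hard in general \cite{Bha}, so it is natural to ask when it holds for typical features.

For scalar features uniform in $[M]$, this is a question about random number partitioning. Borgs, Chayes and Pittel \cite{BCP} located the threshold for $k=2$. For fixed $k\ge3$, Bauke, Mertens and Engel \cite{BME} predicted its position, and Bovier and Kurkova \cite{BK} and Pittel \cite{Pit} obtained rigorous results. In all these works the parts are large. We consider $n=3k$, where the average part has three vertices. Balancing by triples is the strongly NP-complete problem 3-Partition \cite{GJ}.

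A solution of 3-Partition is a perfect matching in the hypergraph of triples with the correct sum, whose degrees have order $k^2/M$. When hyperedges are independent, logarithmic degree suffices, by the solution of Shamir's problem due to Johansson, Kahn and Vu \cite{JKV}. Here all hyperedges are determined by only $3k$ numbers, and that theorem does not apply. The closest arithmetic result that we can cite is the random Hall--Paige theorem of M\"uyesser and Pokrovskiy \cite{MP}. It matches random subsets of size $k$ in a group of order at most $k^{1+c}$, for a very small constant $c$. The integers present a further difficulty: two entries of a random zero-sum triple are independent in a finite group, but never in an interval.

\subsection{Our Contributions}

\begin{theorem}\label{main}
There is an absolute constant $D$ with the following property. Let $n=3k$, and let $f_1,\dots,f_n$ be independent and uniform in $[M]$, conditioned on $k\mid\sum_if_i$. With probability tending to one as $k\to\infty$:
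\begin{enumerate}
\item[(i)] If $k\le M\le k^2/(D\log k)$, then $[n]$ splits into $k$ triples with equal feature sums, and the Frieze--Jerrum relaxation is exact.
\item[(ii)] If $M\ge90k^2/\log k$, then no partition into $k$ parts, of any sizes, is perfectly balanced, and the relaxation is not exact.
\end{enumerate}
\end{theorem}

Section~\ref{sdp} reduces exactness to balance and proves (ii). Section~\ref{exist} proves (i). Pairs of solutions that share triples inflate the second moment of the number of solutions once $M\gg k$. We therefore construct a \emph{signed} count. It vanishes on unsolvable instances, and it expands into an explicit main term and small terms indexed by forests.

Several ingredients are borrowed. The density on triples in Section~\ref{triple} is the hexagonal solution of the Colonel Blotto game \cite{GW}. Section~\ref{gauge} uses a polynomial form of the gauge fixing of Faddeev and Popov \cite{FP}, and Borell's isoperimetric approach to Gaussian polynomials \cite{Bor}. The count of orbits in Lemma~\ref{forest} follows Balle, Bell, Gasc\'on and Nissim \cite{BBGN}.

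\section{Preliminaries and Notation}

\subsection{The Frieze--Jerrum SDP relaxation}

Put $t=\sum_if_i$. Let $\mathcal L_{n,k}$ consist of the matrices $X\succeq0$ with unit diagonal and all entries at least $-1/(k-1)$. The relaxation maximizes
\[
\frac{k-1}{k}\sum_{i<j}f_if_j(1-X_{ij})=\frac{k-1}{2k}\,(t^2-f^\top Xf)
\]
over $\mathcal L_{n,k}$. It is \emph{exact} if its value equals the maximum weight of a $k$-cut. A partition with feature sums $s_1,\dots,s_k$ cuts weight
\[
\frac{k-1}{2k}\,t^2-\frac12\sum_l(s_l-t/k)^2,
\]
as in \cite{BGN}. Hence, if some $X\in\mathcal L_{n,k}$ has $Xf=0$, exactness is equivalent to perfect balance.

\subsection{Notations and Definitions}

Let $(\Omega,\mu)$ be a finite probability space. Unmarked norms are $L^2$ norms. To $F:\Omega^N\to\mathbb C$ we attach the polynomial
\[
F[w]=\E\,F(y_1,\dots,y_N)\,w(y_1)\cdots w(y_N),\qquad w\in\mathbb C^\Omega .
\]
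This identifies symmetric functions with homogeneous polynomials of degree $N$. Products of polynomials correspond to symmetrized tensor products. If $F$ is symmetric and $W$ is a standard complex Gaussian vector in $L^2(\mu)$, then
\begin{equation}\label{fock}
\E|F[W]|^2=N!\,\|F\|^2 .
\end{equation}

Write $w=a+g$ with $a=\E w$. Once the number of variables is known, nothing is lost by setting $a=1$. As a function of $n\ge N$ variables, $F[1+g]$ is the average of $F(y_{\iota(1)},\dots,y_{\iota(N)})$ over injections $\iota:[N]\to[n]$. We write $U_{\le i}$ for the part of $U$ of degree at most $i$ in $g$.

Suppose that $F$, possibly Hilbert-valued, has mean zero in each of its $i$ variables. Injections with different images then give orthogonal terms. So the average $\bar F$ over injections into $[N]$ satisfies
\begin{equation}\label{ustat}
\|\bar F\|^2\le\|F\|^2\Big/\binom Ni .
\end{equation}

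We fix small constants $\eta,\sigma,\delta,\varepsilon,\theta$ and then a large $D$, in this order. The letters $C,c$ denote positive constants independent of $\varepsilon,\theta,D$. Throughout, $k$ is large and $M\ge k$. Conditioning on all features but one shows that
\begin{equation}\label{div}
1/(2k)\le\Prb(k\text{ divides }t\mid f_1,\dots,f_{n-1})\le2/k .
\end{equation}

\section{SDP Exactness as Feature Balancing}\label{sdp}

\begin{proposition}\label{value}
In the model of Theorem~\ref{main}, with high probability some $X\in\mathcal L_{n,k}$ satisfies $Xf=0$.
\end{proposition}

\begin{proof}
Put $u=f/M$, $A=I-uu^\top/(u^\top u)$ and $h=A(3u-2\cdot\one)$. By Hoeffding's inequality and \eqref{div}, with high probability $u^\top u\sim n/3$ and $h_i=3u_i-2+o(1)$ uniformly in $i$.

The matrix $(A_{ij}^2)$ is $I+O(1/n)$ as an operator on $\ell^\infty$. Hence there is a diagonal matrix $B$, with diagonal entries $1+O(1/n)$, for which $X=ABA+hh^\top/n$ has unit diagonal. Clearly $X\succeq0$ and $Xf=0$. For $i\ne j$,
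\[
nX_{ij}=6(1-u_i)(1-u_j)-2+o(1)>-3 .
\]
Thus $X_{ij}>-1/(k-1)$.
\end{proof}

\begin{proposition}\label{none}
If $M\ge90k^2/\log k$, then with high probability there is no perfectly balanced partition.
\end{proposition}

\begin{proof}
By \eqref{div}, it suffices to bound the unconditioned probability by $o(1/k)$. For $M>k^4$, the union bound $k^nM^{1-k}$ does this. Otherwise fix a common sum $T\le3M$. We show that a partition with this sum has probability smaller than every power of $1/k$.

Put $\lambda=n^2/M\le(\log n)/10$, and call the first $\lceil\sqrt n\rceil$ vertices \emph{test} vertices. Let $U$ be the set of $x\in[M]$ such that $T-x$ is not the feature sum of two non-test vertices. Exposing the features one at a time gives $\E|U|/M\ge(1-n/M)^n\ge n^{-1/5}$. One feature changes $|U|/M$ by at most $\lambda/n$. By the McDiarmid and Chernoff inequalities, we may assume that at least $n^{3/10}/4$ test features lie in $U$.

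Call a set \emph{special} if it has size at most two, or is a triple with at least two test vertices. There are at most $2n^2$ special sets. Put $\nu=\lceil n^{1/8}\rceil$. The probability that $\nu$ disjoint special sets all have sum $T$ is at most $(2\lambda)^\nu/\nu!$, so we may exclude this as well.

The average part has size three, so a balanced partition now has $O(\nu)$ vertices in parts that are special or have size at least four. Every test vertex with feature in $U$ lies in such a part. This is a contradiction.
\end{proof}

Propositions~\ref{value} and~\ref{none} prove Theorem~\ref{main}(ii).

\section{Perfect Balance below the Threshold}\label{exist}

Put $d=k^2/M$ and $d_0=D\log k$, and assume $d\ge d_0$.

\subsection{A random triple}\label{triple}

Fix an integer $T=3M/2+O(M/\sqrt k)$. The implied constant will affect only rates of convergence. Let $\Omega=\{(x-T/3)/M:x\in[M]\}$. This is a grid whose endpoints are within $O(k^{-1/2})$ of those of $I=[-\frac12,\frac12]$. Draw $(y_1,y_2,y_3)\in\Omega^3$ with probability proportional to
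\[
(|y_1|+|y_2|+|y_3|)\,\one[y_1+y_2+y_3=0],
\]
and let $\mu$ be the law of $y_1$. The limiting density of $(y_1,y_2)$ on $I^2$ is
\[
P_\infty(x,y)=2(|x|+|y|+|x+y|)\,\one[x+y\in I].
\]
Integration gives $\int_IP_\infty(x,y)\,dy=1$ for every $x\in I$. Hence $M\mu(y)=1+O(k^{-1/2})$.

Suppose a law on $\Omega$ has all its atoms between $1/(2M)$ and $2/M$. Then a sum of $N\ge2$ independent samples satisfies
\begin{equation}\label{atom}
\max_x\Prb(y_1+\dots+y_N=x)\le C/(M\sqrt N).
\end{equation}
This follows by Fourier inversion: on $[-\pi M,\pi M]$ the characteristic function has modulus at most $e^{-c\min(\alpha^2,1)}$ and bounded $L^2$ norm.

Let $\mathcal S$ be the event that all coordinates sum to zero. Let $\mathcal B\subseteq\mathcal S\subseteq\Omega^n$ be the event that, nevertheless, they cannot be split into zero-sum triples.

\begin{proposition}\label{key}
If $D$ is large enough, then $\mu^n(\mathcal B)=o(1/(M\sqrt k))$.
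\end{proposition}

\begin{proof}[Proof of Theorem~\ref{main}(i) from Proposition~\ref{key}]
Let $R$ be the density of the uniform law on $\Omega^n$ with respect to $\mu^n$. The measure $R^2\mu^n$ is a product measure of total mass $(1+O(1/k))^n=O(1)$. By \eqref{atom}, it gives $\mathcal S$ mass $O(1/(M\sqrt k))$. By Cauchy--Schwarz, $\mathcal B$ has uniform probability $o(1/(M\sqrt k))$.

For fixed $A$, summing over $|T-3M/2|\le AM/\sqrt k$ gives $o(1/k)$. By Chebyshev's inequality and \eqref{div}, the other values of $T$ have total probability $O(1/(A^2k))$. Divide by $\Prb(k\text{ divides }t)$ and let $A\to\infty$. Exactness follows from Proposition~\ref{value}.
\end{proof}

From now on the coordinates are independent with law $\mu$, unless they are said to form the random triple. Note that $\E y=0$. Let $K$ and $P$ be the densities of the random triple and of its first two entries, with respect to $\mu^3$ and $\mu^2$. Write
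\[
K=1+Y+\chi,\qquad Y=\sum_{i<j}\bigl(P(y_i,y_j)-1\bigr),\qquad H=1+Y .
\]
Both $P-1$ and $\chi$ have mean zero in each variable, and
\begin{equation}\label{chi}
P\le C,\qquad|\chi|\le C\bigl(1+M\one[y_1+y_2+y_3=0]\bigr).
\end{equation}

\begin{lemma}\label{spectrum}
On functions of mean zero, the operator with kernel $P$ has a real orthonormal eigenbasis $(e_i)$ with $e_1\propto y$, $\lambda_1=-\frac12$ and $\frac12-c\ge|\lambda_2|\ge|\lambda_3|\ge\cdots$. Its spectrum converges in $\ell^2$ to that of an operator of infinite rank.
\end{lemma}

\begin{proof}
Symmetry of the triple gives $Py=-y/2$. Viewed as step functions, the kernels converge to $P_\infty$ in $L^2$. On its support, $P_\infty=4r$ with $r=\max(|x|,|y|,|x+y|)$. Hence
\[
\iint P_\infty^2=\int_0^{1/2}16r^2\cdot6r\,dr=\tfrac32 .
\]
The squares of the limiting eigenvalues other than $1$ and $-\frac12$ therefore sum to $\frac14$. Eigenfunctions with nonzero eigenvalue are continuous, whereas $P_\infty$ has a jump. So the rank is infinite, and each of these squares is less than $\frac14$.
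\end{proof}

Divide $\Omega$ into $q=\lceil1/\eta\rceil$ nearly equal intervals, called \emph{cells}. Let $\mathcal C$ be the event that no cell contains more than $(1+\eta/2)n/q$ coordinates. Let $\mathcal G$ be the event that $\mathcal C$ holds and that
\begin{equation}\label{good}
\#\{i:y_i=x\}\le20d/d_0,\qquad\#\{i\ne j:y_i\pm y_j=x\}\le500d
\end{equation}
for every $x$ and each sign. Both events are inherited by subsets of the coordinates.

\begin{lemma}\label{typical}
$\mu^n(\mathcal G)=1-O(k^{-5})$.
\end{lemma}

\begin{proof}
Chernoff's inequality handles $\mathcal C$. Some value occurs $r$ times with probability at most $M(2n/M)^r/r!$. Take $r=20$ if $M\ge k^{3/2}$, and $r=\lceil\log k\rceil$ otherwise. In both cases $r\le20d/d_0$.

Now fix $x$ and a sign. Expose the coordinates in order, stopping when a value occurs $r$ times. Each step creates at most $2r$ pairs, with conditional mean at most $4n/M$. The martingale Chernoff bound gives probability at most $e^{-200d/r}\le k^{-10}$ of more than $500d$ pairs. There are $O(M)$ choices of $x$.
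\end{proof}

Define $\|F\|_*=M\sqrt k\,\E[|F|\one_{\mathcal S\cap\mathcal G}]$. Let $\Prb_*$ be the corresponding measure, which has bounded mass. By Lemma~\ref{typical}, our goal is $\Prb_*(\mathcal B)=o(1)$.

\subsection{Removing the constraint on the total}\label{gauge}

The function $K^j$ is supported on $\mathcal S$. We show that, up to an exponentially small error, it is $\one_{\mathcal S}$ times an explicit polynomial of low degree. The value $K[w]$ is unchanged by $w\mapsto w_\alpha:=e^{\ii\alpha y}w$. We begin by locating the near-maximizers of $|K[w]|$. Put
\[
\mathcal O=\{e^{\ii(\phi+\alpha y)}:\phi,\alpha\in\mathbb R\},\qquad
\mathcal W=\{v:\|v\|\le1,\ \|v\one_B\|^2\le(1+\eta)/q\text{ for all cells }B\}.
\]
Let $K[u,v,v']$ be the symmetric trilinear form of $K$, and put $\hat u(\alpha)=M^{-1}\sum_yu(y)e^{\ii\alpha y}$. Fourier inversion and Parseval's identity give
\begin{equation}\label{tri}
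|K[u,v,v']|\le C\bigl(\|\hat u\|_\infty+\|\widehat{|y|u}\|_\infty\bigr)\|v\|\|v'\|,\qquad|K[v]|\le C\|\hat v\|_\infty\|v\|^2 .
\end{equation}
In particular, the trilinear form is bounded on $L^2$.

\begin{lemma}\label{stable}
For every $\zeta>0$, the following holds if $\eta$ is small enough. Every $v\in\mathcal W$ with $|K[v]|\ge1-\eta$ satisfies
\[
\operatorname{dist}(v,\mathcal O)\le\zeta,\qquad|K[v]|\le1-c\operatorname{dist}(v,\mathcal O)^2,
\]
where $c$ is absolute.
\end{lemma}

\begin{proof}
Take a sequence of such $v$ with $\eta\to0$ and $k\to\infty$, rotated so that $K[v]>0$. Let $v_i=v(y_i)$ for the random triple. The cell bounds and upper Riemann sums for $P_\infty$ give $\E|v_1v_2|^2\le1+o(1)$. Hence
\[
\E|v_1v_2-\bar v_3|^2\le\|v\|^2-1+o(1).
\]
So the left side tends to zero, and $\|v\|\to1$. With $a_i=|v_i|$, the identity
\[
(a_1-a_2)(1+a_3)=(a_1-a_2a_3)-(a_2-a_1a_3)
\]
gives $\E(a_1-a_2)^2\to0$. By Lemma~\ref{spectrum}, $|v|\to1$ in $L^2$. We may therefore assume $|v|=1$, and then $v_1v_2v_3\to1$ in $L^2$.

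By \eqref{tri}, after replacing $v$ by some $v_\alpha$ and passing to a subsequence, $v$ converges weakly, as a step function, to a nonzero $\varphi\in L^2(I)$. For continuous $\psi$,
\[
v_3\,\E[v_2\psi(y_2)\mid y_3]-\E[\bar v_1\psi(y_2)\mid y_3]\to0\quad\text{in }L^2 .
\]
Both conditional expectations converge pointwise and boundedly. Let $\psi$ range over a countable dense family. Then $v$ converges in measure on the set of $z$ for which $\varphi$ does not vanish almost everywhere on $I\cap(I-z)$. Thus $|\varphi|=1$ on this set. The set contains one half of $I$, and hence also the other half.

So $v\to\varphi$ in $L^2$, and $\varphi(x)\varphi(y)\varphi(-x-y)=1$ almost everywhere on the support of $P_\infty$. Integrating this equation over short intervals shows that $\varphi$ is smooth. Differentiating it shows that $\varphi'/\varphi$ is constant. This proves the first inequality.

For the second, assume that the nearest point of $\mathcal O$ is $1$. Then $v=a+g$ with $a$ and $\E[yg]$ real. Since $Y[g]=3\E[gPg]$, Lemma~\ref{spectrum} gives $\operatorname{Re}Y[g]\le(\frac32-c)\|g\|^2$. Therefore
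\[
|K[v]|\le a^3+(\tfrac32-c)\|g\|^2+C\|g\|^3 .
\]
Finally use $\|g\|^2\le2(1-a)$ and $\|v-1\|^2\le2(1-a)$.
\end{proof}

Call $u$ \emph{$\omega$-negligible} if
\[
\E[y^iu_\alpha],\qquad K[u,u,u],\qquad K[u,u,v],\qquad K[u,v,v']
\]
have modulus at most $\omega$ for $i=0,1,2$, all $\alpha$, and all unit vectors $v,v'$.

\begin{lemma}\label{sup}
There is a sequence $\omega_k\to0$ with the following property. Let $\mathcal W^+$ consist of the sums $u+v$ with $u$ $\omega_k$-negligible and $v\in\mathcal W$. If $(1-\eta/4)n\le N\le n$, then every symmetric $F$ on $\Omega^N$ satisfies
\[
\|F\one_{\mathcal C}\|\le e^{o(k)}\sup_{w\in\mathcal W^+}|F[w]| .
\]
\end{lemma}

\begin{proof}
Let $w=W/\sqrt N$. Consider the expressions defining negligibility, with each occurrence of $u$ replaced by the restriction of $w$ to some cell. Their suprema all tend to zero in probability. Indeed, each Fourier transform of $w$ with a bounded weight has supremum $O(\sqrt{\log k/k})$ with high probability, by a union bound over a polynomial net. With \eqref{tri}, this handles the first and last expressions. Since $\|K\|^2\le CM$, the suprema of the other two have second moments $O(M/k^2)$.

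Let $\mathcal N$ be a closed set of probability at least $\frac12$ on which all these expressions are uniformly $o(1)$. Write $w=u+v$ with $u\in\mathcal N$ and $R=\|v\|$ minimal. The Gaussian isoperimetric inequality \cite{Bor} gives $\Prb(R>x)\le e^{-Nx^2}$.

Fix cell counts $(N_B)$ allowed by $\mathcal C$, and let $F'$ be $F$ restricted to these counts. Then $F'[w]$ is the part of $F[w]$ of degree $N_B$ in each $w\one_B$. Multiply $w\one_B$ by a complex number $z_B$ with
\[
|z_B|^2=\frac{N_B/N}{\|v\one_B\|^2+\zeta},
\]
where $\zeta\to0$ slowly. For a suitable $\omega_k$, the resulting vector lies in $\mathcal W^+$. Cauchy's estimate and the weighted AM--GM inequality give
\[
|F'[w]|^2\le(R^2+q\zeta)^N\sup_{\mathcal W^+}|F[\cdot]|^2 .
\]
The tail bound on $R$ gives $\E(R^2+q\zeta)^N\le e^{-N+o(k)}$. Apply \eqref{fock} with $N^N/N!\le e^N$, and sum over the polynomially many counts.
\end{proof}

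Put $L=\lfloor\sigma k\rfloor$, $\ell=\E[yw]$ and $\ell_2=\E[y^2w]$. Let $\kappa=1/\int_{-1}^1(1-s^2)^Lds$, which has order $\sqrt k$. Define
\begin{gather*}
\rho_0=\kappa\,\frac{a\ell_2-\ell^2}{a^2}\Bigl(1+\frac{\ell^2}{a^2}\Bigr)^L,\qquad\rho=\rho_0\,\beta(a^3/K[w]),\\
\beta(r)=\sum_{i=L}^{2L}\binom{2L}ir^i(1-r)^{2L-i}.
\end{gather*}
Then $K^{2L}\rho$ is a polynomial in $a,\ell,\ell_2,K$ whose coefficients have absolute sum at most $C^L$, with $C$ absolute. At $a=1$, the power series of $\rho$ and $\rho_0$ in $g$ agree up to degree $L$.

For $0\le j\le k$, put $g_i=\E[ge_i]$ and
\[
Q_j=jY[g]+L\ell^2=\frac n2\sum_i\nu_ig_i^2 .
\]
Here $\nu_1=-j/k+2L\,\E y^2/n$, and $\nu_i=2j\lambda_i/k$ for $i\ge2$. Given a small $\sigma$, Lemma~\ref{spectrum} lets us fix $\delta$ so that
\begin{equation}\label{gap}
|\nu_i|\le1-8\delta\quad\text{for all }i,j .
\end{equation}
This is the purpose of $\rho$. Without it, $\nu_1$ would equal $-1$ at $j=k$. Put $\Delta=\lfloor\varepsilon k\rfloor$.

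\begin{proposition}\label{remove}
There is $c_\varepsilon>0$, independent of $\theta$ and $D$, with the following property. Let $(1-\varepsilon)k\le j\le k$ and $\Delta/2\le i\le\Delta$. On $\Omega^{3j}$, both
\[
K^j-2\pi M\one_{\mathcal S}\cdot(K^j\rho)\qquad\text{and}\qquad K^j\rho-(K^j\rho_0)_{\le i}
\]
have $L^2$ norm at most $e^{-c_\varepsilon k}$ on $\mathcal C$. Multiplication by $\one_{\mathcal S}$ is pointwise.
\end{proposition}

\begin{proof}
By Lemma~\ref{sup}, it suffices to bound the two polynomials at $w=u+v\in\mathcal W^+$. The summand $u$ changes each linear, quadratic or cubic form below by $o(1)$, so it costs only a factor $e^{o(k)}$.

\emph{Bounds on $\rho$.} Always $|\beta(r)|\le(|r|+|1-r|)^{2L}$. Moreover, $|4r(1-r)|^L$ bounds $|\beta(r)|$ when $|r|\le|1-r|$, and it bounds $|1-\beta(r)|$ otherwise. Put $s=\ii\ell/a$ and $S(\alpha)=\sin(\alpha/2)/(\alpha/2)$.

Suppose that, up to a phase, $v$ is within a small distance $\zeta$ of $e^{\ii\alpha y}$, where $|\alpha|\le\pi M$. Up to errors $O(\zeta)+o(1)$, we have $K=1$, $a=S(\alpha)$ and $|\ell|\le\frac14$. When $|S|\ge\frac14$ we also have $s=S'/S$. There are three cases.
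\begin{itemize}
\item If $|\alpha|\le1$, then $|1-\beta|\le2^{-L}$ and $|1-s^2|\le1-c\alpha^2+C\zeta^2+o(1)$.
\item If $|\alpha|\ge1$ and $|S|\ge\frac14$, then $0<S\le1$ and $\frac1{12}\le|S'/S|\le1$. Hence $|\rho|\le e^{-cL}$.
\item If $|S|\le\frac14$, then $|\rho|\le C\kappa\,(5|a^2+\ell^2|)^L|a|^{L-2}\le e^{-cL}$.
\end{itemize}
These constants are absolute. Fix a sufficiently small absolute bound for $\zeta$, and take $\eta$ from Lemma~\ref{stable}. If $|K[v]|\le1-\eta$, then $|(K^j\rho)[w_\alpha]|\le(1-\eta+o(1))^{j-2L}C^L$ for all $\alpha$. This is exponentially small when $\sigma$ is small.

\emph{The first function.} Its polynomial is
\[
K[w]^j\Bigl(1-\int_{-\pi M}^{\pi M}\rho[w_\alpha]\,d\alpha\Bigr).
\]
We may assume $|K[v]|\ge1-\eta$, and then $|K[v]|\le1$ by Lemma~\ref{stable}. By periodicity in $\alpha$, we may also assume that $v$ is close to $1$. With an error $e^{-cL}$, restrict the integral to $[-1,1]$ and replace $\beta$ by $1$. The integrand becomes exactly $-\kappa(1-s^2)^L\,ds/d\alpha$. The endpoint values of $s$ are close to $\pm S'(1)/S(1)$. By the definition of $\kappa$, the integral is $1+O(e^{-cL})$.

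\emph{The second function.} Use $|1+z|\le e^{\operatorname{Re}z+|z|^2/2}$ and \eqref{gap}. For $\|g\|^2\le\varepsilon$, they give
\begin{equation}\label{local}
|(K^j\rho_0)[1+g]|,\ |(K^j\rho)[1+g]|\le\exp\bigl(\tfrac12(1-7\delta)n\|g\|^2+o(k)\bigr).
\end{equation}
Put $\gamma=1-|\E v|^2$, so that $\|v-\E v\|^2\le\gamma$. If $\gamma\le\varepsilon/100$, apply Cauchy's estimate to $z\mapsto(K^j\rho)[a+zg]$ on $|z|=2$. The terms of degree above $i$ sum to at most $2^{-i}e^{\varepsilon k/10+o(k)}$, as required.

Now let $\gamma>\varepsilon/100$. We bound the two terms separately. For $K^j\rho$, the only case not yet covered is that $v$ has small distance $\zeta$ from $\mathcal O$, attained at some $|\alpha|\le1$. For small $\sigma$, Lemma~\ref{stable} and the first case above give the bound $e^{-cL(\alpha^2+\zeta^2)+o(k)}$. This suffices, since $|\alpha|+\zeta\ge c\gamma$.

For the truncation, put $\Lambda=(1-7\delta)n\gamma$. Apply Cauchy's estimate to \eqref{local} with $|z|^2=l/\Lambda$. The term of degree $l\le\Delta$ is then at most
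\[
(1-\gamma+o(1))^{(3j-l)/2}\,(e\Lambda/l)^{l/2}\,e^{o(k)}\le e^{-(1-\delta)n\gamma/2+\Lambda/2+o(k)} .
\]
This is exponentially small. The case $l=0$ is immediate.
\end{proof}

\subsection{A signed count of partitions}\label{signed}

A \emph{diagram} is a hyperforest of triples, each labeled by a kernel. It stands for the polynomial of the product of these kernels, with one variable per vertex, evaluated at $w=1+g$.

Put $J=\lceil\log k\rceil$ and $b=\lceil J/\theta\rceil$. Divide the $k$ factors of $H^k$ into blocks of between $b$ and $2b$ isolated triples. Expand each block by the following procedure, making all choices by a fixed rule. A vertex is \emph{uncovered} if it lies on a $\chi$-triple and on no $K$-triple.
\begin{enumerate}
\item Replace each $H$, in turn, by $K-\chi$.
\item While some vertex is uncovered, do one of the following.
\begin{enumerate}
\item If at least two spare vertices are available, form a triple from two of them and an uncovered vertex. Insert the factor $1=K-\chi-Y$ on it.
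\item Otherwise, replace an isolated $K$ by $1+\chi+Y$. In the branch $1$, its three vertices become spare.
\end{enumerate}
\end{enumerate}
A branch stops and \emph{fails} as soon as it selects a $Y$ or its $J$th $\chi$. A branch that finishes without failing \emph{succeeds}.

A branch with $i$ labels $\chi$ takes $O(i)$ steps in stage 2. So for small $\theta$ an isolated $K$ is always available. Every diagram is a forest, and components never merge. After step (a), at most two vertices are spare. On success their number is divisible by three, so there are none. Thus the $K$-triples of a successful branch partition the block.

Let $Z$ be the product, over the blocks, of the signed sum of the successful branches. Since $K$ is supported on zero-sum triples,
\begin{equation}\label{vanish}
Z=0\quad\text{on }\mathcal B .
\end{equation}

In each block, the successful branches sum to the original power of $H$ minus the failing branches. In each failing branch, expand every isolated $K$ as $H+\chi$, and every other $K$ as $1+Y+\chi$. This gives
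\begin{equation}\label{expand}
Z=H^k+\sum\pm F\,H^{j(F)} .
\end{equation}
Here $F$ is a nonempty forest labeled by $\chi$ and $Y$, whose components have $O(J)$ triples. Each $Y$-triple has at least two vertices of degree one.

Give $Y$ weight two and $\chi$ weight three, and let $\operatorname{wt}F$ be the total weight. Put $\Psi_j=H^j\rho_0/(\kappa\,\E y^2)$.

\begin{lemma}\label{reduce}
If $\theta$ is small enough, then, with an error $o(1)$ in $\|\cdot\|_*$,
\[
\frac{Z}{2\pi M\kappa\,\E y^2}=(\Psi_k)_{\le\Delta}+\sum_{\operatorname{wt}F\le\Delta}\pm F\,(\Psi_{j(F)})_{\le\Delta-\operatorname{wt}F}.
\]
\end{lemma}

\begin{proof}
By definition, $Z$ is a sum of terms $\pm EK^j$, where $E$ collects the triples that are not isolated. The diagram $E$ has $O(\theta k)$ triples, and its kernel is supported where its variables sum to zero. Also $j=k-O(\theta k)$.

Substitute $K=1+Y+\chi$ in $E$, and let $E_i$ be the part of weight $i$. Each term has at most $\theta k$ labels $\chi$. Hence the sum of $\|E_i\|_1$ over all terms and all $i$ is $e^{O(\theta\log(1/\theta))k}$. Choose $\theta$ so that this is less than $e^{c_\varepsilon k/2}$ and so that always $i\le\Delta/2$.

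The $L^1$ norm is submultiplicative, and $\mathcal C$ passes to subsets. By the first estimate of Proposition~\ref{remove} and the support of $E$, we may replace $EK^j$ by $2\pi M\one_{\mathcal S}\cdot(EK^j\rho)$. By the second, we may replace $EK^j\rho$ by $\sum_iE_i(K^j\rho_0)_{\le\Delta-i}$. The total error on $\mathcal C$ is exponentially small.

All identities of the procedure remain true after replacing $Y,\chi,H,K$ by $z^2Y$, $z^3\chi$, $1+z^2Y$, $1+z^2Y+z^3\chi$. On isolated triples this is the substitution $g\mapsto zg$, and we make that substitution in $\rho_0$ too. The sum just obtained is the part of $Z\rho_0$ of degree at most $\Delta$ in $z$. Computing this part from \eqref{expand} gives the lemma.
\end{proof}

For a forest with $m$ triples, put $\xi=m/k$ and $\bar\xi=\max(\xi,1/b)$.

\begin{lemma}\label{count}
Consider the terms of \eqref{expand} with $m\le\varepsilon k$ triples, $r$ components containing a $\chi$, and $p$ blocks that failed by selecting a $Y$. There are at most $C^m\,\bar\xi^{-r}(\bar\xi/\xi)^p$ of them.
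\end{lemma}

\begin{proof}
We use $\sum_{i\le r}\binom Ni\le x^{-r}e^{Nx}$ for $0<x\le1$. At most $m/J$ blocks fail at their $J$th $\chi$. They can be chosen in at most $k^{m/J}\le e^m$ ways. There are at most $k\bar\xi$ blocks, so the other $p$ can be chosen in at most $e^m(\bar\xi/\xi)^p$ ways.

The failing blocks initially contain at most $\min(2bm,k)\le2m/\bar\xi$ triples. So stage 1 and the expansion of the isolated $K$'s involve at most $4m/\bar\xi$ binary choices. Each choice of $\chi$ starts a component, which leaves at most $e^{4m}\bar\xi^{-r}$ possibilities. The remaining choices are $O(m)$ ternary ones.
\end{proof}

\subsection{The main term}

Let $U$ be a power series in $g$ whose part of degree $i$ has the symmetric kernel $U_i$, with mean zero in each variable. Define
\[
\tn U_N=\sum_{i\le\Delta}(i!/N^i)^{1/2}\|U_i\| .
\]
The binomial theorem gives $\tn{UV}_{N+N'}\le\tn U_N\tn V_{N'}$. A uniform injection can be chosen by first excluding a random set of $\lfloor\delta n\rfloor$ coordinates. Integrate these out using \eqref{atom}, and then apply \eqref{ustat}. This gives
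\begin{equation}\label{restrict}
\|U_{\le\Delta}\|_*\le C\,\tn U_{(1-6\delta)n}.
\end{equation}

\begin{lemma}\label{mainterm}
Uniformly in $0\le j\le k$, we have $\tn{\Psi_j}_{(1-6\delta)n}\le C$. Moreover,
\[
\lim_{\zeta\to0}\limsup_{k\to\infty}\Prb_*\bigl(|(\Psi_k)_{\le\Delta}|\le\zeta\bigr)=0 .
\]
\end{lemma}

\begin{proof}
Write $\Psi_j=e^{Q_j}R$, where
\[
R=\bigl(e^{-Y}(1+Y)\bigr)^j\bigl(e^{-\ell^2}(1+\ell^2)\bigr)^L\,\frac{\ell_2-\ell^2}{\E y^2}.
\]
Since $|e^{-z}(1+z)|\le e^{|z|^2/2}$, a monomial of degree $l$ in $Y,\ell^2$ has coefficient at most $(Ck/l)^{l/2}$ in the first two factors. Its norm $\tn\cdot_{\delta n/2}$ is at most $(Cl/k)^l$. For small $\varepsilon$, the sum over $1\le l\le\Delta$ is $o(1)$. The last factor is $1+o(1)$ in the same norm. Thus $\tn{R-1}_{\delta n}=o(1)$.

For $U=e^{Q_j}$ and $N=(1-7.5\delta)n$, equations \eqref{fock} and \eqref{gap} give
\begin{equation}\label{product}
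\sum_i\frac{i!}{N^i}\|U_i\|^2=\prod_i\bigl(1-(n\nu_i/N)^2\bigr)^{-1/2}\le C .
\end{equation}
So the terms of $\tn{e^{Q_j}}_{(1-7\delta)n}$ decay geometrically. This proves the first claim. By \eqref{restrict}, it also lets us replace $\Psi_k$ by $e^{Q_k}$ in the second.

Keep only the first $l$ eigenvectors in $Q_k$, and only the degrees up to $i_0$. By \eqref{restrict}, \eqref{product} and Lemma~\ref{spectrum}, the error in $\|\cdot\|_*$ tends to zero as $l,i_0\to\infty$, uniformly for large $k$.

Put $S_i=n^{-1/2}\sum_ve_i(y_v)$. For fixed $l$, the functions $e_1,\dots,e_l$ are bounded, since $P$ is bounded and their eigenvalues stay away from zero. By \eqref{restrict}, under $\Prb_*$ the $S_i$ are bounded in measure, and $n^{-1}\sum_ve_i(y_v)e_{i'}(y_v)\to\one[i=i']$. Removing diagonal terms by inclusion--exclusion, as in \cite{RV}, shows that
\[
\prod_i(\sqrt n\,g_i)^{a_i}=\prod_i\mathrm{He}_{a_i}(S_i)+o(1)
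\]
in measure, where $\mathrm{He}_a$ is the monic Hermite polynomial. As $i_0\to\infty$, the resulting series converges locally uniformly to
\[
\prod_{i\le l}\sum_{a\ge0}\frac{(\nu_i/2)^a}{a!}\mathrm{He}_{2a}(S_i)=\prod_{i\le l}(1+\nu_i)^{-1/2}\exp\frac{\nu_iS_i^2}{2(1+\nu_i)} .
\]
The logarithm of this product is $O(1)+\sum_{i\le l}\nu_i(S_i^2-1)/(2+2\nu_i)$. Replace $S_i^2-1$ by $ng_i^2$, and apply \eqref{restrict} with $\sum\nu_i^2\le C$. As $k\to\infty$, the logarithm is bounded in measure, with a bound independent of $l$. The second claim follows.
\end{proof}

\subsection{The forest terms}

Take $D$ so large that $b\le\varepsilon d_0$. Put $\vartheta_m=\bar\xi+\min(m,b)/d_0$.

\begin{lemma}\label{forest}
For a term as in Lemma~\ref{count}, and any $i\le\Delta$,
\[
\|F\,(\Psi_j)_{\le i}\|_*\le C^m\,\bar\xi^{\,r}(\xi/\bar\xi)^p\,\vartheta_m^{m/8}.
\]
\end{lemma}

\begin{proof}
We may choose the uniform injection by first choosing disjoint random \emph{reservoirs} of coordinates, and then placing each vertex in a prescribed reservoir. By the triangle inequality, the reservoirs can be fixed.

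Take $V_0,\dots,V_4$ of size $\lfloor\delta n\rfloor$, and leave $V_0$ unused. By \eqref{atom}, it suffices to bound the $L^2(\mu^n)$ norm, with the values in $V_4$ fixed and satisfying \eqref{good}. Factors on disjoint reservoirs are independent, so their norms multiply. Place $\Psi_j$ outside the five reservoirs, where it has norm at most $C$ by Lemma~\ref{mainterm} and \eqref{ustat}.

\emph{Isolated $\chi$-triples.} Suppose there are $N\ge1$ of them. Place their first, second and third vertices in three equal parts of $V_1$. In the squared norm, only pairs of injections with the same images contribute. These form a fraction at most $(C\xi)^{3N}$, and differ by two uniform permutations of $[N]$.

Let $o$ be the number of orbits of the group that these permutations generate. The $2N$ zero-sum equations have one linear dependency per orbit. By \eqref{chi}, the corresponding expectation is therefore at most $C^NM^o$.

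An ordered partition of $[N]$ with part sizes $N_1,\dots,N_l$ is invariant with probability $\binom N{N_1,\dots,N_l}^{-2}$. This multinomial coefficient is at least $l!$. Hence
\[
\E M^o\le2^N\sum_{l\le N}\frac{M^l}{l!^2}\le C^N(1+M/N^2)^N .
\]
Using the sharper value $(CN/k)^{3N}$ of the fraction above, each isolated $\chi$ contributes to the squared norm a factor at most
\begin{equation}\label{single}
C(\xi^3+\xi/d)\le C\bar\xi^2\vartheta_m .
\end{equation}

\emph{Placing the other components.} Split each $Y$ into its three bounded pair kernels, at a cost of $3^m$. Those variables of the chosen pair kernel that have degree one in $F$ go into $V_2$. There is at least one such variable, and there are two if the $Y$ is isolated.

Call a vertex \emph{free} if it has degree one and lies on a $\chi$-triple. If a component has a triple with two free vertices, call one such triple \emph{initial}. Root the component at one of those two vertices, and put the root in $V_2$. Root any other component containing a $\chi$ at a vertex of degree at least two, placed in $V_4$.

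Order the $\chi$-triples of each component away from the root. Each then has one earlier vertex, its parent, and two new vertices. The initial triples form the first \emph{layer}. Group the other $\chi$-triples into layers according to their position in this order and to whether they have a free vertex. There are $\Lambda\le C\min(m,b)$ such layers. Within a layer, the parents are distinct vertices.

From each triple with a free new vertex, put one such vertex in a part of $V_3$ reserved for its layer. The first layer receives half of $V_3$. Another layer with $N$ triples receives $\lfloor|V_3|(N/m+1/\Lambda)/4\rfloor$ coordinates. All remaining vertices go into $V_4$. At a cost of $C^m$, we place these independently and multiply by the indicator that they are distinct.

By \eqref{ustat}, each variable in $V_2$ contributes $C\xi$ to the squared norm. After this step, the values of these variables are independent samples from $\mu$. Fix them for now.

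\emph{One layer.} We estimate the layers from last to first, uniformly over placements of the earlier vertices. The later layers form a Hilbert-valued function $G$ of the current placement. It depends on other parts of $V_3$ than the current one. Normalize $\sup\|G\|\le1$. A layer of $N$ triples with no free vertex costs at most $C^N$, by the triangle inequality, \eqref{chi} and \eqref{good}.

Now consider a layer with free vertices. Let $x_1,\dots,x_N$ be its parent values, and let $N'$ be the size of its part of $V_3$. In the squared norm, the two injections into this part must have the same image. Also,
\[
\E_y|\chi(x,z,y)\chi(x',z',y)|\le C\bigl(1+M\one[x+z=x'+z']\bigr).
\]
By \eqref{good}, the average of this over $z,z'$ from $V_4$ is at most $C(1+(k/d)\one[x=x'])$. The layer therefore multiplies the squared norm by at most
\begin{equation}\label{layer}
(C/N')^N\sum_{\pi\in S_N}\prod_{l=1}^N\bigl(1+(k/d)\one[x_l=x_{\pi(l)}]\bigr).
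\end{equation}

If the parents lie in $V_4$, bound the sum by the product of the row sums. By \eqref{good}, this is at most $(N+20k/d_0)^N$. The cost is then $C\vartheta_m$ per triple.

For the first layer, average \eqref{layer} over the independent root values. A cycle of $\pi$ of length $l\ge2$ contributes at most $C^l$, because $M\le k^2$. A fixed point contributes $1+k/d$. So the sum has mean at most $C^N(N+k/d)^N$, and the cost is $C\bar\xi$ per initial triple.

\emph{Collecting the factors.} A component with $h\ge2$ triples has at least $h+2$ vertices of degree one. So the number $u$ of triples containing such a vertex is at least $h/2+1$, and at least two triples contain two of them. Up to $C^h$, its factor in the squared norm is at most
\[
\begin{cases}
\xi\bar\xi\,\vartheta_m^{u-1}&\text{if it has no }Y,\\
\xi^2\vartheta_m^{u-1}&\text{if it has a }Y\text{ and an initial triple},\\
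\xi^2\vartheta_m^{u-2}&\text{if it has no initial triple}.
\end{cases}
\]
In the last case it has at least two $Y$'s, so $h\ge3$ and $u\ge3$. In every case, the exponent of $\vartheta_m$ is at least $h/4$. An isolated $Y$ contributes $C\xi^2\le C(\xi/\bar\xi)^2\vartheta_m$.

At least $p$ components contain a $Y$. Multiplying these factors with \eqref{single} and taking the square root proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{key}]
By Lemmas~\ref{count} and~\ref{forest}, the sum over forests in Lemma~\ref{reduce} has $\|\cdot\|_*$-norm at most
\[
\sum_{1\le m\le\varepsilon k}(C\vartheta_m^{1/8})^m .
\]
Here $C$ is independent of $\varepsilon$, and $\vartheta_m\le2\varepsilon$. For small $\varepsilon$, the $m$th term is therefore at most $2^{-m}$. For each fixed $m$, we have $\vartheta_m\to0$. By dominated convergence, the sum is $o(1)$.

By \eqref{vanish} and Lemma~\ref{reduce}, it follows that $\|\one_{\mathcal B}\,(\Psi_k)_{\le\Delta}\|_*=o(1)$. Lemma~\ref{mainterm} now gives $\Prb_*(\mathcal B)=o(1)$.
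\end{proof}

\section{Concluding Remarks}

For $3k$ random integer features, exactness of the Frieze--Jerrum relaxation and solvability of 3-Partition share the threshold $M=\Theta(k^2/\log k)$. Up to a constant factor, both hold until vertices appear that belong to no triple with the correct sum.

Three questions remain. We have not determined the constant in the threshold. The proof treats scalar features and triples, and for parts of any fixed size $m\ge4$ we expect the threshold $k^{m-1}/\log k$. Finally, a signed count gives no efficient search procedure, and we do not know how large $M$ can be while a balanced partition can still be found in polynomial time.

\end{document}
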